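# The Price of Overlap: Query Complexity of Decoupled Learning with Bounded Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled learning lets a device train a few adjacent layers of a network against a local loss. When devices cut the network in different places, as in Federated Adversarial Decoupled Learning (FADE), their modules overlap, and the final loss can influence early layers indirectly. We determine the worst-case cost of this overlap. In our model the losses are bounded and smooth, each layer's parameters lie in a ball, and a black-box algorithm must make the projected average update of every layer at most $\epsilon$.

For every weighting of the local losses and all small $\epsilon$, the optimal number of queries is about $W/\epsilon^2$, where $W$ is an explicit, possibly infinite, function of the weights. The bounds agree up to a constant factor in $\epsilon$, a factor linear in the depth $L$, and a factor $W^{O(1/\log(1/\epsilon))}$. In particular, suppose that gradients pass through at most $w$ layers and cross every layer boundary with weight at least a large constant times $\epsilon$. Then every randomized algorithm needs $(c/\epsilon)^{2+\lfloor (L-1)/w\rfloor}$ queries, and this exponent is attained when $w$ divides $L-1$. One shared partition needs only $O(L/\epsilon^2)$ queries. The hard instances use fixed nonlinear heads, and the results concern stationarity of the updates rather than the value of the joint loss.

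## 1 Introduction

Adversarial training of a large model needs more memory than most edge devices have. Decoupled greedy learning [2, 3] reduces the requirement by cutting a network into modules, each with its own loss. Tang et al. [18] brought this method to federated adversarial training. Their framework, FADE, lets each device choose a partition that fits its memory. The server then averages the updates layer by layer.

This flexibility changes the optimization problem. With one shared partition, a module never depends on the modules after it. With several partitions, modules overlap and influence travels in both directions. FADE gains adversarial accuracy when some clients train larger modules. LoCo [21] and interlocking backpropagation [5] introduce overlap deliberately, so that the final loss reaches the first layer without a full backward pass.

How long does such a system take to settle? The convergence bounds in [3] and in the first version of [18] assume that the features entering a module approach a limit with summable error. Under overlap, those features depend on the module that is being analyzed, so the assumption contains much of the question. We do not know of an earlier lower bound that measures the cost of overlap.

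In this paper, we answer the question in the black-box model, for all weightings of bounded smooth local losses. Table 1 lists some cases.

**Table 1:** Worst-case queries for an $\epsilon$-stationary point in the model of Section 2, for small $\epsilon$. There are $L$ layers with $d$ parameters each. The first four rows take the worst case over $d$.

| Training scheme | Queries |
|---|---|
| End-to-end training | $\Theta(\epsilon^{-2})$ |
| One shared partition into $M$ modules | $O(M\epsilon^{-2})$ |
| Independent cuts of probability $\le 1/2$, $M$ modules on average, one loss per exit | $e^{\Theta(M)}\epsilon^{-2}$, up to constants |
| Best scheme with window $w$ that couples every boundary, where $w$ divides $L-1$ | $(\Theta(1)/\epsilon)^{2+(L-1)/w}$ |
| FADE with 20% joint and 80% two-module clients | $2^{\Omega(d)}$ |

Our main contributions are:

1. We characterize the query complexity of every scheme by one quantity computed from its weights, up to the factors stated in Theorem 1. A simple server rule gives the upper bound.

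2. We prove a lower bound that is exponential in depth at constant accuracy, with polynomially many parameters. It holds for all randomized algorithms, and it applies even to schemes whose updates descend a single potential.

3. We derive a trade-off between window length and convergence rate. If every boundary remains coupled, each further $w$ layers multiply the worst-case cost by $\Omega(1/\epsilon)$, whatever weights the server chooses.

## 2 Preliminary

**Schemes.** The network has parameters $\theta=(\theta_1,\dots,\theta_L)$ and a finite set $\mathbb M$ of local objectives. Objective $m$ has an exit layer $e(m)$, and its loss $\ell_m$ depends only on $\theta_1,\dots,\theta_{e(m)}$. Let $\mathbb M_k=\{m:e(m)\ge k\}$.

A *scheme* $P$ gives each layer $k$ a probability vector $P_k$ supported on $\mathbb M_k$. The average update of layer $k$ is

$$V_k(\theta)=\sum_m P_{km}\nabla_{\theta_k}\ell_m(\theta).\tag{1}$$

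**FADE as a scheme.** In FADE an objective is an interval $m=[i,j]$ of layers. Its loss is the loss at exit $j$, maximized over perturbations of the input to layer $i$. With one local step and many participating clients, the server computes Eq. 1 with

$$P_{km}=\pi(m)\,\mathbf 1[k\in m].\tag{2}$$

Here $\pi(m)$ is the probability that a random partition contains $m$. A client's partition has weight proportional to the client's aggregation weight divided by its number of modules, because the client samples one module per round.

A trainable head can be counted as part of its exit layer. FADE averages head updates separately, which rescales that part of $V_k$ by a positive constant. We measure stationarity without this factor.

**Instances.** Each $\theta_k$ lies in a known Euclidean ball centered at zero, with projection $\Pi_k$. Each loss is defined on the whole space, takes values in $[0,1]$, and has a $1$-Lipschitz gradient. For $g=\nabla\ell_m(\theta)$ we have $1\ge\ell_m(\theta+g)-\ell_m(\theta-g)\ge\|g\|^2$, so all gradients have norm at most $1$.

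A point is *$\epsilon$-stationary* if

$$\|\theta_k-\Pi_k(\theta_k-V_k(\theta))\|\le\epsilon\quad\text{for every }k.\tag{3}$$

We call the left side the *residual* of layer $k$. It equals $\|V_k\|$ when the projection is inactive. Changing $V_k$ by a vector of norm $\xi$ changes it by at most $\xi$. An exactly stationary point always exists, by Brouwer's theorem.

**Query complexity.** A query at a feasible point returns the values and gradients of all losses. Let $T(P,\epsilon)$ be the least number of queries with which, for all dimensions and radii, a randomized algorithm finds an $\epsilon$-stationary point of every instance with probability at least $1/2$. The algorithm knows $P$ and has unlimited memory. Our lower bounds also hold if queries return all higher derivatives.

## 3 The Complexity of Overlapping Modules

Section 3.1 states the characterization. Section 3.2 gives the algorithm, and Sections 3.3 and 3.4 give the two lower bounds.

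### 3.1 The Cost of a Scheme

For $k\le k'$, let $s(k,k')=P_k(\mathbb M_{k'})$. This is the weight that layer $k$ gives to losses that also involve layer $k'$. We define the *defect*

$$\delta(P)=\max_{k\le k'}\big\|P_k|_{\mathbb M_{k'}}-s(k,k')P_{k'}\big\|_1,\tag{4}$$

where restriction sets the other entries to zero. A scheme is *memoryless* if $\delta(P)=0$. In that case, two layers weigh the losses that involve both of them in the same proportions.

Next we assign a *crossing rate* $\lambda_k$ to the boundary after each layer $k<L$. For a memoryless scheme it is $s(k,k+1)$. In general, call layer $1$ an *anchor*. After an anchor $a$, the next anchor is the first $k>a$ with $s(a,k)\le1/2$, if one exists. Set

$$\lambda_k=\frac{s(a,k+1)}{s(a,k)},\qquad\text{where $a$ is the last anchor with }a\le k.$$

For a threshold $\tau>0$, the *cost* of the scheme is $W(P,\tau)=\infty$ if $\delta(P)>\tau$. Otherwise it is

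$$W(P,\tau)=\max\Big\{\prod_{k=a}^{b-1}\frac1{\lambda_k}\ :\ 1\le a\le b\le L,\ \ \lambda_a,\dots,\lambda_{b-1}\ge\tau\Big\}.\tag{5}$$

Thus a boundary with rate below $\tau$ counts as a cut. In a memoryless scheme, each stretch between cuts costs the reciprocal of the weight of the gradients that span it.

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ such that, in the model of Section 2, every scheme $P$ and every $0<\epsilon\le\epsilon_0$ satisfy*

$$\frac{W(P,C\epsilon)^{\,1-C/\ln(1/\epsilon)}}{C\epsilon^2}\ \le\ T(P,\epsilon)\ \le\ \frac{17L\,W(P,\epsilon/144)}{\epsilon^2}.\tag{6}$$

We take $\epsilon_0$ small enough that the exponent is at least $1/2$. Appendix B.4 derives Theorem 1 from the next three theorems.

### 3.2 A Convergent Server Rule

A small defect means that the scheme is close to a memoryless one, with no loss from depth. We prove this in Appendix A.1.

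**Lemma 1.** *For every scheme $P$ there is a scheme $Q$ such that $\|P_k-Q_k\|_1\le6\delta(P)$ for all $k$, and $Q_k|_{\mathbb M_{k+1}}=\lambda_kQ_{k+1}$ for all $k<L$.*

Within a stretch, the updates of $Q$ are close to rescaled gradients of one potential. Algorithm 1 uses this fact.

---

**Algorithm 1** Layerwise aggregation with thresholding and freezing

1. Cut after every layer $k$ with $\lambda_k<\epsilon/144$. Process the resulting intervals from first to last.
2. For the current interval $[a,b]$, repeat:
   - Obtain estimates $\hat V_k$, and set $h_k=\Pi_k(\theta_k-\hat V_k)-\theta_k$ for $k\in[a,b]$.
   - If every $\|h_k\|\le\epsilon/2$, freeze the interval and move to the next one.
   - Otherwise, add $h_k$ to each $\theta_k$ for which $\|h_k\|>\epsilon/2$.

---

**Theorem 2.** *Let $0<\epsilon\le1$ and $\delta(P)\le\epsilon/144$. Suppose that every estimate satisfies $\|\hat V_k-V_k\|\le\epsilon/16$. On every instance, Algorithm 1 returns an $\epsilon$-stationary point within*

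$$\frac{17}{\epsilon^2}\sum_{[a,b]}\ \prod_{k=a}^{b-1}\frac1{\lambda_k}$$

*rounds, where the sum is over its intervals.*

The proof is in Appendix A.2. It makes no assumption on feature drift, and it also works for unconstrained parameters.

### 3.3 A Lower Bound in the Depth

The product in Theorem 2 can be exponentially large. Our main technical result, proved in Appendix B.2, shows that no algorithm can avoid it.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\tau\le1/2$ and $\delta(P)\le c\tau$. There are balls of radius $O(1/\tau)$ and dimension $O(L\tau^{-6}\log(1/\tau))$ on which finding a $c\tau$-stationary point with probability $1/2$ requires, in the worst case, at least*

$$c\,\tau^{-2}\,W(P,\tau)^{\,1-C/\ln(1/\tau)}$$

*queries.*

The idea is as follows. If an early layer gives weight $\rho$ to the later losses, it can profit from lowering its own loss by $O(\rho)$ even when this undoes all later progress. A bounded loss can pay for about $1/\rho$ such moves. We make each move discoverable only after the later layers have solved a fresh problem. Repeating this along the network forces a depth-first traversal of a tree. The construction must also keep the losses bounded and smooth, and it must exclude stationary points far from the intended trajectory.

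### 3.4 A Lower Bound in the Dimension

When the accuracy is well below the defect, two layers suffice to encode a hard fixed-point problem. Appendix B.3 proves this with a smooth version of the vector field in [7, 12].

**Theorem 4.** *There are absolute constants $c,d_0>0$ with the following property. If $0<\epsilon\le c\,\delta(P)$ and $d\ge d_0$, then finding an $\epsilon$-stationary point with probability $1/2$ requires $2^{cd}$ queries in the worst case, on balls of radius $10$ and dimension at most $3d+1$. In particular, $T(P,\epsilon)=\infty$.*

**Remark 1.** FADE uses weight decay on the heads to reduce the difference between local and joint gradients. A bound on that difference alone does not remove the obstruction. Multiplying our losses by $\zeta\le1$ makes all gradient differences at most $2\zeta$. Moreover,
$$\|\theta-\Pi(\theta-\zeta g)\|\ge\zeta\|\theta-\Pi(\theta-g)\|$$
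by [1, Theorem 10.9]. The lower bounds therefore persist at accuracy $\zeta\epsilon$.

## 4 Consequences for Training Schemes

### 4.1 Independent Cuts

Suppose that there is one loss per exit, as in decoupled training on common data without feature attacks. Cut each boundary independently with probability $q\le1/2$, and let $P_{kj}$ be the probability that the module containing $k$ ends at $j$. The expected number of modules is $M=1+q(L-1)$.

This scheme is memoryless, with $\lambda_k=1-q$. Each $V_k$ is a positive multiple of the corresponding partial gradient of $\sum_jP_{1j}\ell_j$.

**Corollary 1.** *For this scheme and $\epsilon\le\epsilon_0$,*

$$\frac{e^{(M-1)/2}}{C\epsilon^2}\le T(P,\epsilon)\le\frac{17\,e^{2(M-1)}}{\epsilon^2}.$$

*Proof.* There is a single interval, and its cost $(1-q)^{-(L-1)}$ lies between $e^{M-1}$ and $e^{2(M-1)}$. Apply Theorems 1 and 2. □

### 4.2 Bounded Windows

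A scheme has *window $w$* if $P_{km}=0$ whenever $e(m)\ge k+w$. This holds when no client backpropagates through more than $w$ layers, however the server weights the clients.

**Corollary 2.** *There is an absolute constant $C'$ such that the following hold for $w\ge2$ and all $\epsilon$ below an absolute constant.*

1. *If $P$ has window $w$ and $s(k,k+1)\ge C'\epsilon$ for all $k<L$, then $T(P,\epsilon)\ge(C'\epsilon)^{-2-\lfloor(L-1)/w\rfloor}$.*
2. *Some scheme with these two properties has $T(P,\epsilon)\le(48/\epsilon)^{2+(L-1)/w}$.*

*Proof.* For the first claim, let $\tau=C\epsilon$ and $K=\lfloor(L-1)/w\rfloor$. If $\delta(P)>\tau$, the complexity is infinite. Otherwise, take $C'\ge7C$. Lemma 1 then gives $\lambda_k\ge s(k,k+1)-6\tau\ge\tau$. For $k+w\le L$ it also gives

$$\lambda_k\cdots\lambda_{k+w-1}=Q_k(\mathbb M_{k+w})\le6\tau.$$

Hence $W(P,\tau)\ge(6\tau)^{-K}$. Theorem 1 yields $T(P,\epsilon)\ge C^{-1}\epsilon^{-2}(6\tau)^{-K}e^{-CK}$, which proves the claim for large enough $C'$.

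For the second claim, let $Q$ be the independent-cut scheme with crossing rate $\lambda=(\epsilon/48)^{1/w}$. Let $P_k$ be $Q_k$ conditioned on exits below $k+w$. Then

$$\|P_k-Q_k\|_1\le2\lambda^w=\epsilon/24,\qquad s(k,k+1)\ge\lambda-\lambda^w\ge C'\epsilon.$$

The proof of Theorem 2 applies to any memoryless $Q$ within this distance, using the rates of $Q$. It gives at most $17\epsilon^{-2}\lambda^{-(L-1)}$ rounds. □

**Remark 2.** Look-ahead itself need not be expensive. Keep one shared partition into $M$ modules, and let larger clients use separate copies of later layers as their heads. The copies are not averaged into the later modules. Theorem 2 then gives $17M/\epsilon^2$ rounds.

### 4.3 Adversarial Modules

In FADE, two modules with the same exit but different inputs face different attacks. They therefore have different losses.

**Corollary 3.** *For the scheme in Eq. 2,*
$$\delta(P)=\max_{k\le k'}2s(k,k')\big(1-s(k,k')\big).$$
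*Thus Theorem 4 applies, for $\epsilon\le c\,\delta(P)$, whenever two different partitions have positive weight.*

*Proof.* Here $s=s(k,k')$ is the probability that $k$ and $k'$ share a module. Modules containing both layers contribute $s(1-s)$ to Eq. 4. Modules containing $k'$ but not $k$ contribute the same amount. If the partition is not constant, some boundary has $0<s<1$. □

For 20% joint and 80% two-module clients, $s=1/3$ at the cut, so $\delta=4/9$.

Treating the module losses as arbitrary smooth functions is justified by the following fact, proved in Appendix A.3.

**Proposition 1.** *Every instance indexed by intervals is, up to additive constants, the family of module-wise adversarial losses of one network. The network has an affine backbone, fixed continuous nonlinear heads, one training example, and $\ell_2$ attacks of radius $1$.*

## 5 Related Works

**Decoupled Learning** Belilovsky et al. [3] proved convergence for one partition under a summable drift assumption. FADE [18] adapted that analysis to federated training, and its revised version states a guarantee for the averaged loss of each layer. Our results do not contradict these conditional and asymptotic guarantees. A recent two-block analysis [15] also contains a drift term. FedProphet [19] freezes modules in order and lets larger clients train ahead. Overlapping modules were studied experimentally in [5, 9, 21].

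**Truncated Gradients and Games** Truncated or stopped gradients can miss stationary points of the intended objective and need not be the gradient of any function [13, 14]. Within a stretch, a memoryless scheme is a weighted potential game [11]. The memoryless condition parallels Strotz's condition for time-consistent discounting [17]. Theorem 3 shows that having a potential does not make the problem easy.

**Oracle Lower Bounds** Carmon et al. [4] proved the $\Omega(\epsilon^{-2})$ bound for a single smooth loss. We use their idea of a chain that reveals one coordinate per query, with random directions as in [4, 20]. Counters with geometrically scaled weights are familiar in discrete local search [6], and the closest analogue we know is the hardness of approximate pure equilibria in congestion games [16]. The exponential bounds for continuous local search in [8] require exponentially fine accuracy. Theorem 3 holds at constant accuracy and nearly matches the cost of every memoryless scheme. Theorem 4 uses the path construction of Hirsch, Papadimitriou and Vavasis [7], its Euclidean form due to Rubinstein [12], and the imitation game of [10].

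## 6 Conclusions

We have characterized the worst-case query complexity of decoupled learning with bounded smooth losses, up to the factors in Theorem 1. A shared partition has polynomial cost. Short modules that overlap across every boundary have a cost exponential in the number of windows, for every optimizer.

The hard instances use specially designed heads, and we make no claim about typical networks with linear heads. It remains open which structural properties of such networks make overlap efficient in practice.

## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[2] E. Belilovsky, M. Eickenberg, and E. Oyallon. Greedy layerwise learning can scale to ImageNet. *ICML*, 2019.

[3] E. Belilovsky, M. Eickenberg, and E. Oyallon. Decoupled greedy learning of CNNs. *ICML*, 2020.

[4] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

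[5] A. Gomez, O. Key, K. Perlin, S. Gou, N. Frosst, J. Dean, and Y. Gal. Interlocking backpropagation: Improving depthwise model-parallelism. *JMLR*, 23, 2022.

[6] A. Haken and M. Luby. Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, 2, 1988.

[7] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.

[8] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

[9] M. Laskin, L. Metz, et al. Parallel training of deep networks with local updates. arXiv:2012.03837, 2020.

[10] A. McLennan and R. Tourky. From imitation games to Kakutani. Manuscript, 2005.

[11] D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

[12] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

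[13] A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

[14] M. Shen, M. Goldstein, Z. Wang, A. Puli, and R. Ranganath. How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222, 2026.

[15] H. Shi, T. Han, P. Wang, Z. Wang, X. Yang, and J. Su. Rethinking local learning: A cheaper and faster recipe for LLM post-training. arXiv:2605.04913, 2026.

[16] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.

[17] R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 1955.

[18] M. Tang, J. Zhang, M. Ma, L. DiValentin, A. Ding, A. Hassanzadeh, H. Li, and Y. Chen. FADE: Enabling large-scale federated adversarial training on resource-constrained edge devices. arXiv:2209.03839, 2022.

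[19] M. Tang, Y. Wang, et al. FedProphet: Memory-efficient federated adversarial training via robust and consistent cascade learning. *MLSys*, 2025.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] Y. Xiong, M. Ren, and R. Urtasun. LoCo: Local contrastive representation learning. *NeurIPS*, 2020.

## A Convergence and Realization

### A.1 Proof of Lemma 1

Write $\delta=\delta(P)$. At the last anchor $a$, set $Q_a=P_a$. For an earlier anchor $a$ with successor $a'$, define recursively

$$Q_a=P_a|_{\mathbb M\setminus\mathbb M_{a'}}+s(a,a')Q_{a'}.$$

Then $\|P_a-Q_a\|_1\le\delta+\frac12\|P_{a'}-Q_{a'}\|_1$. By backward induction, the distance is at most $2\delta$ at every anchor.

If $k$ is not an anchor, let $a$ be the last anchor before it. We have $Q_a(\mathbb M_k)=s(a,k)>1/2$. Set $Q_k=Q_a|_{\mathbb M_k}/s(a,k)$. Then

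$$s(a,k)\|Q_k-P_k\|_1\le\|Q_a-P_a\|_1+\delta\le3\delta,$$

so the distance is at most $6\delta$.

Finally, let $k<L$, and let $a$ be the last anchor with $a\le k$. Whether or not $k+1$ is an anchor, the definitions give $Q_a|_{\mathbb M_{k+1}}=s(a,k+1)Q_{k+1}$. Dividing by $s(a,k)$ gives $Q_k|_{\mathbb M_{k+1}}=\lambda_kQ_{k+1}$. □

### A.2 Proof of Theorem 2

Take $Q$ from Lemma 1. We use only that it is memoryless with rates $\lambda_k$, and that $\|P_k-Q_k\|_1\le\epsilon/24$. For the current interval $[a,b]$ and $k\in[a,b]$, define

$$p_k=\prod_{i=a}^{k-1}\lambda_i,\qquad \Phi=\sum_{e(m)\le b}Q_{am}\ell_m,\qquad \tilde V_k=\sum_{e(m)\le b}Q_{km}\nabla_{\theta_k}\ell_m.$$

Then $\Phi\in[0,1]$ and $\nabla_{\theta_k}\Phi=p_k\tilde V_k$. Both $\Phi$ and $\tilde V_k$ depend only on layers up to $b$.

The weight omitted from $\tilde V_k$ is zero if $b=L$, and is at most $\lambda_b<\epsilon/144$ otherwise. Therefore

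$$\|\tilde V_k-V_k\|\le7\epsilon/144,\qquad\|\tilde V_k-\hat V_k\|\le\epsilon/8.$$

Consider a round that does not freeze the interval. The projection inequality gives $\langle\hat V_k,h_k\rangle\le-\|h_k\|^2$. For an updated layer, $\|h_k\|>\epsilon/2$, so $\langle\tilde V_k,h_k\rangle\le-\frac34\|h_k\|^2$.

The losses in $\Phi$ that involve layer $k$ have total weight at most $p_k$. Applying smoothness to each loss gives

$$\Phi(\theta^+)-\Phi(\theta)\le\sum_{k\text{ updated}}p_k\Big(\langle\tilde V_k,h_k\rangle+\tfrac12\|h_k\|^2\Big)\le-\frac{p_b\epsilon^2}{16}.$$

Hence the interval is frozen within $16/(p_b\epsilon^2)+1\le17/(p_b\epsilon^2)$ rounds.

At that time, the residual computed with $\tilde V_k$ is at most $\epsilon/2+\epsilon/8$. Later rounds change neither $\theta_k$ nor $\tilde V_k$. The final residual computed with $V_k$ is thus at most $5\epsilon/8+7\epsilon/144<\epsilon$. □

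### A.3 Proof of Proposition 1

Let $z_0=0\in\mathbb R$ and $z_k=(z_{k-1},\theta_k,0)$. Call the last coordinate of $z_{i-1}$ the flag $t_i$. Set $\ell_{[i,j]}=0$ for unused intervals. The head at exit $j$ reads the parameters and flags from $z_j$ and returns

$$\max_{i'\le j}\Big\{\ell_{[i',j]}(\theta)+2i'-(2L+1)\sqrt{|1-t_{i'}^2|}\Big\}.$$

Consider an attack of norm at most $1$ on $z_{i-1}$. Terms with $i'<i$ are at most $2i-1$. Terms with $i'>i$ have $t_{i'}=0$ and are at most $0$.

The attack moves the stored parameters by at most $\sqrt{1-t_i^2}$. Since the losses are $1$-Lipschitz, the term with $i'=i$ is at most $\ell_{[i,j]}(\theta)+2i$, evaluated at the true parameters. Equality holds at $t_i=1$. The adversarial loss of $[i,j]$ is therefore $\ell_{[i,j]}(\theta)+2i$. □

## B Lower Bounds

### B.1 Hidden Directions

Both lower bounds use independent random unit vectors $r_1,\dots,r_N$, called *keys*. Each key is uniform on $\{\pm d^{-1/2}\}^d$ in a prescribed set of $d$ coordinates of one layer, and is zero elsewhere. Let all balls have radius at most $R$. For $\sigma>0$, the *progress* of $\theta$ is the largest $i$ with $|\langle\theta,r_i\rangle|\ge\sigma$, or zero if there is none.

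**Lemma 2.** *Suppose that, with probability at least $1/2$, the keys are valid, and that valid keys define an instance with these properties:*

1. *At a point of progress at most $i$, the oracle reply is determined by the point, $i$, and $r_1,\dots,r_{\min(i+2,N)}$.*
2. *Every $\epsilon$-stationary point has progress at least $N-1$.*

*If $2N^2e^{-d\sigma^2/(2R^2)}\le1/8$, then every algorithm with at most $(N-2)/2$ queries succeeds with probability at most $1/4$ on some such instance.*

*Proof.* Simulate the algorithm, answering query $t$ by the rule in property 1 with $i=2t-2$. Extend that rule arbitrarily where it is undefined. Regard the output as one more query.

In this simulation, query $t$ is independent of the keys after $r_{2t-2}$. By Hoeffding's inequality, each such key has inner product at least $\sigma$ in absolute value with probability at most $2e^{-d\sigma^2/(2R^2)}$. So, with probability at least $7/8$, every query $t$ has progress at most $2t-2$.

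On this event and for valid keys, the simulation agrees with the true run, and the output has progress at most $N-2$. The success probability conditional on validity is therefore at most $1/4$. □

### B.2 Proof of Theorem 3

We construct an instance for the scheme $Q$ of Lemma 1 and then transfer it to $P$. Write $W=W(P,\tau)$.

**Scalar functions.** Fix smooth functions $S,U,A,D,\Gamma:\mathbb R\to[0,1]$ with bounded derivatives, and a constant $c_1\in(0,1]$, such that:

- $S$ is nonincreasing and constant on $[-1,1]$, with $S'(x)\le-c_1$ for $2\le|x|\le4$.
- $U$ is nonincreasing, with $U'(x)\le-c_1$ for $|x|\le2$.
- $A(x)=0$ for $|x|\le2$, and $A(x)=1$ for $|x|\ge3$.
- $D(x)=0$ for $|x|\le3$, and $D(x)=1$ for $|x|\ge4$.
- $\Gamma(0)=1$, and $\Gamma=0$ on $[1,\infty)$.

The function $U$ unlocks a coordinate, and $S$ keeps it moving. The functions $A$ and $D$ record whether it is active and whether it is done. Let $C_1\ge1$ bound $|D'|$, and set $\kappa=c_1/(8C_1)$.

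Claim 1 below supplies a constant $C_0\ge1$ that depends only on these functions. Set

$$c_0=\frac{c_1}{2(C_0+1)},\qquad\sigma=c_0\tau.$$

**Choice of layers.** Let $[a,b]$ attain the maximum in Eq. 5, and put $k_1=a$. While $k_j<b$, let $k_{j+1}\le b$ be the largest index for which

$$\rho_j:=\prod_{k_j\le k<k_{j+1}}\lambda_k\ge c_0\tau.$$

Every rate in $[a,b]$ is at least $\tau$. Hence $k_{j+1}>k_j$, and maximality gives $\rho_j<c_0$ whenever $k_{j+1}<b$. Discard the last segment if its product exceeds $c_0$. We obtain layers $k_1<\dots<k_n$ with

$$c_0\tau\le\rho_j\le c_0\ \ (j<n),\qquad \rho_j\rho_{j+1}<\tau\ \ (j<n-1),\qquad \frac1W\le\prod_{j<n}\rho_j\le\frac1{c_0W}.\tag{7}$$

The middle inequality also follows from maximality. Set $\rho_n=0$ and $k_{n+1}=L+1$.

**The tree.** Take a rooted tree of depth $n$. Each node $u$ at depth $j-1$ has children $u1,\dots,uB_j$, where

$$B_j=\lfloor c_0/\rho_j\rfloor\ \ (j<n),\qquad B_n=\lfloor\sigma^{-2}\rfloor.$$

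Write $u^*$ for the last child of $u$.

Layer $k_j$ consists of $B_j$ blocks of $d$ coordinates. Each node $ui$ at depth $j$ has an independent key $r_{ui}$ in block $i$ of that layer. Keys of siblings are thus orthonormal. Every other layer has one unused parameter.

Put $\sigma_i=\max\{\sigma,2^{i-B_n}\}$ for $i\le B_n$. Then $\sigma_{B_n}=1$, $\sigma_i\le\sigma_{i+1}\le2\sigma_i$, and $\sum_i\sigma_i^2\le3$. Define

$$x_{ui}=\begin{cases}\langle\theta,r_{ui}\rangle&\text{at depths below }n,\\ \langle\theta,r_{ui}\rangle/\sigma_i&\text{at depth }n.\end{cases}$$

**The losses.** For nodes at depths below $n$, define

$$q_{\mathrm{root}}=0,\qquad q_{ui}=q_u+A(x_{ui})+\sum_{i'<i}\big(1-D(x_{ui'})\big).$$

For $u$ at depth $j-1$, let

$$H_u=\begin{cases}\displaystyle\frac1{B_j}\sum_iS(x_{ui})+S(x_{u^*}),&j<n,\\[2mm] \displaystyle\sum_i\sigma_i^2\Big[S(x_{ui})+\kappa D(x_{u(i-1)})U(x_{ui})\Big],&j=n,\end{cases}$$

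where $D(x_{u0})$ means $1$. Set

$$F_j=\sum_{u\text{ at depth }j-1}\Gamma(q_u)\Big[H_u+\kappa D(x_{u^*})U(x_u)\Big],\tag{8}$$

omitting the last product when $u$ is the root. The function $F_j$ depends only on layers $k_1,\dots,k_j$.

Let $\ell_m=F_j/C_0$ if $k_j\le e(m)<k_{j+1}$, and let $\ell_m=0$ if $e(m)<k_1$.

**Claim 1.** *There is an absolute constant $C_0$ such that $0\le F_j\le C_0$, $\|\nabla F_j\|\le C_0$ and $\|\nabla^2F_j\|\le C_0$ everywhere, for all keys and all tree sizes.*

*Proof.* At each depth, at most one node has $q_u<1$. Indeed, suppose that the paths to two such nodes split at siblings $vi$ and $vi'$, with $i<i'$. The first node requires $A(x_{vi})<1$, so $|x_{vi}|<3$. The second requires $D(x_{vi})>0$, so $|x_{vi}|>3$.

A summand of Eq. 8 with $q_u\ge1$ vanishes together with all its derivatives. It therefore suffices to bound one summand on $\{q_u<1\}$. That summand uses only one group of siblings in each layer, so its keys are orthonormal.

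In these coordinates, $q_u$ is a sum of nonnegative functions of distinct variables, each with bounded second derivative. A nonnegative function $f$ on $\mathbb R$ with $|f''|\le K$ satisfies $f'^2\le2Kf$. Thus $\|\nabla q_u\|^2=O(q_u)$ and $\|\nabla^2q_u\|=O(1)$. It follows that $\Gamma(q_u)$ and its first two derivatives have norm $O(1)$.

For $j<n$, the same bounds are immediate for $H_u$. For $j=n$, its value is $O(\sum_i\sigma_i^2)$, its derivative along $r_{ui}$ is $O(\sigma_i)$, and its Hessian is tridiagonal with entries $O(1)$. The last product in Eq. 8 involves two coordinates of scale $1$. The product rule completes the proof. □

The losses therefore form an instance for every choice of keys. Let $g_j$ be the update of layer $k_j$ under $Q$. Since $Q$ is memoryless,

$$C_0g_j=\sum_{l\ge j}w_{jl}\nabla_{\theta_{k_j}}F_l,\qquad w_{jl}=\rho_j\cdots\rho_{l-1}(1-\rho_l),\qquad\sum_{l>j}w_{jl}=\rho_j.\tag{9}$$

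**Claim 2.** *If $|x_{\mathrm{root}^*}|<4$, then some node $v$, at some depth $j$, satisfies*

$$|\langle\theta,r_v\rangle|\le4,\qquad\langle g_j,r_v\rangle\le-\gamma,\qquad\text{where }\gamma=\frac{\kappa c_1\sigma}{2C_0}.$$

*Proof.* We walk down from the root, maintaining a node $u$ with $q_u=0$ and $|x_{u^*}|<4$. Let $v=ui$ be its first child with $|x_v|<4$, and let $j$ be the depth of $v$.

Every other node at the depth of $u$ has $q\ge1$, and so do its descendants. Hence only the summands of $u$ and its descendants contribute to Eq. 9. These depend on layer $k_j$ only through the children of $u$. Moving along $r_v$ changes only $x_v$ among those coordinates. There are four cases.

*Case 1: $j=n$.* The previous sibling, if any, has $D=1$. Therefore

$$\frac{\partial F_n}{\partial x_v}\le\sigma_i^2\big[S'(x_v)+\kappa U'(x_v)+4\kappa|D'(x_v)|\big].$$

The last term bounds the effect of $x_v$ on unlocking the next sibling or the parent. If $|x_v|\le2$, the bracket is at most $-\kappa c_1$. Otherwise it is at most $-c_1+4\kappa C_1=-c_1/2$. Dividing by $\sigma_i$ gives $C_0\langle g_n,r_v\rangle\le-\kappa c_1\sigma$.

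*Case 2: $j<n$ and $2\le|x_v|<4$.* We have $\partial F_j/\partial x_v\le-c_1/B_j$. This includes $v=u^*$, where the additional terms contribute at most $-c_1+\kappa C_1<0$. By Eq. 9, Claim 1 and $1/B_j\ge\rho_j/c_0$,

$$C_0\langle g_j,r_v\rangle\le-\frac{(1-\rho_j)c_1}{B_j}+\rho_jC_0\le-\rho_j\Big(\frac{c_1}{2c_0}-C_0\Big)=-\rho_j\le-\sigma.$$

*Case 3: $j<n$, $|x_v|<2$ and $|x_{v^*}|\ge4$.* Here $q_v=0$ and $A'(x_v)=D'(x_v)=0$. So the only contributions come from $S$ and $U$, and all are nonpositive. The summand of $v$ in $F_{j+1}$ contributes $\kappa U'(x_v)$. Thus

$$C_0\langle g_j,r_v\rangle\le-\rho_j(1-\rho_{j+1})\kappa c_1\le-\kappa c_1\sigma/2.$$

*Case 4: $j<n$, $|x_v|<2$ and $|x_{v^*}|<4$.* Again $q_v=0$, so we continue the walk from $v$.

The walk ends in one of the first three cases. □

**Residuals.** Give every ball radius $R=16/\gamma$. In the situation of Claim 2, $\|g_j\|\le1$. Hence $\Pi(\theta_{k_j}-g_j)=t(\theta_{k_j}-g_j)$ for some $t\in[R/(R+1),1]$, and

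$$\big\langle\theta_{k_j}-\Pi(\theta_{k_j}-g_j),\,r_v\big\rangle\le\frac4R-\frac\gamma2=-\frac\gamma4.$$

Replacing $Q$ by $P$ changes the residual by at most $6\delta(P)$. Since $\gamma$ is a fixed multiple of $\tau$, we can choose $c$ so that $7c\tau<\gamma/4$. Every $c\tau$-stationary point for $P$ then has $|x_{\mathrm{root}^*}|\ge4$.

**Order of discovery.** Number the $N$ non-root nodes in post-order. The last is $\mathrm{root}^*$, so property 2 of Lemma 2 holds.

For property 1, note that $S$, $A$ and $D$ are constant on $[-1,1]$. A coordinate $x_v$ in this interval matters only through the single occurrence of $U(x_v)$. If $v$ is not the first node, the coefficient of that occurrence vanishes whenever its predecessor $v^-$ has $|x_{v^-}|<1$:

- If $v$ is not a leaf, then $v^-=v^*$, and the coefficient contains $D(x_{v^*})$.
- If $v=ui$ is a leaf with $i>1$, then $v^-=u(i-1)$, and the coefficient contains $D(x_{v^-})$.
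- If $v=u1$ is a leaf, then $v^-$ is an earlier sibling of $u$ or of an ancestor of $u$. Hence $q_u\ge1$ and $\Gamma(q_u)=0$.

A point of progress at most $i$ has $|x_v|<1$ at every node numbered above $i$. Near this point, the losses are unchanged if we set $x_v=0$ at all nodes numbered above $i+1$. This proves property 1.

**Counting.** By Eq. 7, $n-1\le1+2\ln W/\ln(1/\tau)$. Also $B_j\ge c_0/(2\rho_j)$ for $j<n$, and $B_n\ge\tau^{-2}$. Therefore

$$N\ge\prod_jB_j\ge\tau^{-2}\Big(\frac{c_0}2\Big)^{n-1}c_0W\ge\frac{c_0^2}{2}\,\tau^{-2}\,W^{\,1-2\ln(2/c_0)/\ln(1/\tau)}.$$

Take $d=\lceil2R^2\sigma^{-2}\ln(16N^2)\rceil$. Lemma 2 shows that more than $(N-2)/2\ge N/4$ queries are needed. Finally, $B_j=O(\tau^{-2})$ and $\ln N=O(L\ln(1/\tau))$. Each layer thus has $O(L\tau^{-6}\ln(1/\tau))$ parameters. □

### B.3 Proof of Theorem 4

**A hidden curve.** Split $\mathbb R^{3d+1}$ into three blocks of dimension $d$ and a unit vector $r_0$. Place key $r_i$, for $1\le i\le N$, in block $i\bmod3$. Call the keys valid if $|\langle r_i,r_j\rangle|\le1/100$ for all $i\ne j$. Take $N=\lfloor2^{c'd}\rfloor$ for a small absolute constant $c'$. For large $d$, Hoeffding's inequality shows that the keys are valid with probability at least $1/2$. Fix valid keys.

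Let $p(t)=-tr_0$ for $t\le0$, let $p(i)=r_i$ for $1\le i\le N$, and interpolate linearly. The speed lies in $[1,\sqrt2]$. Adjacent edges meet at angles of at least $45^\circ$, and nonadjacent edges are at distance at least $2/3$. Hence

$$\|p(t)-p(t')\|\ge\tfrac13\min\{|t-t'|,1\}.$$

Convolve $p$ with a fixed even smooth probability density supported in $[-10^{-3},10^{-3}]$. This gives a curve $\psi$ on $(-\infty,N-\frac14]$ with $\|\psi-p\|\le0.002$. Points on it whose parameters differ by at least $1/8$ are more than $1/30$ apart.

Any three consecutive keys are orthonormal. So every arc of parameter length $1/2$ is congruent to part of one of three fixed planar curves, each consisting of two rays joined by a rounded corner. These curves are regular and embedded, because their derivatives are convex combinations of two independent vectors. Choose an absolute $\eta\le1/400$ so that their nearest-point maps are smooth, with bounded derivatives, within distance $5\eta$.

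Let the *tube* be the open $5\eta$-neighborhood of $\psi((-\infty,N-\frac12))$. By the separation above, the nearest point $\psi(t(x))$ to a point $x$ in the tube lies on a single short arc. It is found by projecting $x$ onto the plane of that arc and applying the planar nearest-point map. Thus $t(x)$, the unit tangent $v(x)$, and the normal vector $\nu(x)=x-\psi(t(x))$ have first and second derivatives bounded by absolute constants. We also have $v\perp\nu$ and $\langle v,r_0\rangle\le0$.

**The field.** Put $h=\|\nu\|/\eta$ and $G_0=\alpha(h)v-\beta(h)\nu+\chi(h)r_0$. The coefficients are fixed smooth functions with the following monotone transitions.

| $h$ | $\alpha$ | $\beta$ | $\chi$ |
|---|---|---|---|
| $[0,1]$ | $1$ | $1$ | $0$ |
| $[1,2]$ | from $1$ to $-1$ | $1$ | $0$ |
| $[2,3]$ | $-1$ | from $1$ to $0$ | $0$ |
| $[3,4]$ | $\chi-1$ | $0$ | from $0$ to $1$ |
| $[4,\infty)$ | $0$ | $0$ | $1$ |

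Let $\omega$ be a translate of a fixed smooth cutoff, equal to $1$ for $t\le N-1$ and to $0$ for $t\ge N-\frac34$. Set $G=r_0+\omega(t)(G_0-r_0)$ in the tube, and $G=r_0$ elsewhere. Then $G$ is smooth, $\|G\|\le2$, and its first two derivatives are bounded by absolute constants.

**Claim 3.** *Let $\|x\|\le10$ and $\mu\ge0$, with $\mu=0$ unless $\|x\|\ge9$. If $\|G(x)-\mu x\|\le\eta^2/20$, then $x$ is within $5\eta$ of $\psi([N-1,N-\frac14])$.*

*Proof.* Suppose not. Then either $x$ is outside the tube or $G(x)=G_0(x)$. In both cases $\|G(x)\|\ge\eta$. For $h\le3$ this follows from $v\perp\nu$. For $3\le h\le4$, the field is a convex combination of unit vectors with nonnegative inner product.

It follows that $\mu\ge\eta/20$, and so $\|x\|\ge9$. The only part of the curve near such points is the initial ray. Let $x_\perp$ be the component of $x$ orthogonal to $r_0$. The corresponding component of $G(x)$ is a nonpositive multiple of $x_\perp$. Hence $\mu\|x_\perp\|\le\eta^2/20$, which gives $\|x_\perp\|\le\eta$.

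If $\langle x,r_0\rangle>0$, then $h\le1$ and $\langle G(x),r_0\rangle=-1$. If $\langle x,r_0\rangle<0$, then $x$ is outside the tube and $\langle G(x),r_0\rangle=1$. In both cases $\|G(x)-\mu x\|\ge1$, a contradiction. □

**Embedding in the scheme.** Let $k<k'$ attain $\delta=\delta(P)$, and write $s=s(k,k')$. All sums below are over $\mathbb M_{k'}$. The numbers $\Delta_m=P_{km}-sP_{k'm}$ sum to zero, and their absolute values sum to $\delta\le2$. Define

$$a_m=\operatorname{sign}\Delta_m-\sum_{m'}P_{k'm'}\operatorname{sign}\Delta_{m'},\qquad b_m=\delta-sa_m.$$

Then $|a_m|\le2$, $|b_m|\le4$, and

$$\sum_mP_{km}a_m=\sum_mP_{k'm}b_m=\delta,\qquad\sum_mP_{k'm}a_m=\sum_mP_{km}b_m=0.$$

Let $x=\theta_k$ and $y=\theta_{k'}$ lie in the ball of radius $10$ in $\mathbb R^{3d+1}$. The other layers are unused. Take

$$f_1=\tfrac12\|x-y\|^2,\qquad f_2=-\langle y,G(x)\rangle.$$

Multiply both by a fixed compactly supported smooth function of $\|x\|^2+\|y\|^2$ that equals $1$ near the feasible set. Their absolute values and Hessian norms are then at most an absolute constant $C_2\ge1$. Set

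$$\ell_m=\frac12+\frac{a_mf_1+b_mf_2}{12C_2}\quad(m\in\mathbb M_{k'}),\qquad\ell_m=0\quad\text{otherwise}.$$

This is an instance. With $\zeta=\delta/(12C_2)\le1$, its updates are $V_k=\zeta(x-y)$ and $V_{k'}=-\zeta G(x)$.

Suppose that $(x,y)$ is $\epsilon$-stationary, where $\epsilon\le\zeta\eta^2/40$. The point $x-\zeta(x-y)$ is feasible, so $\|x-y\|\le\epsilon/\zeta$. Let $y'=\Pi(y+\zeta G(x))$. Then $\|y'-y\|\le\epsilon$, and

$$y+\zeta G(x)=(1+\zeta\mu)y'$$

for some $\mu\in[0,1/5]$, with $\mu=0$ unless $\|y'\|=10$. Consequently $\|G(x)-\mu x\|\le2\epsilon/\zeta\le\eta^2/20$, and $\mu=0$ unless $\|x\|\ge9$. Claim 3 places $x$ near the last edge.

**Applying Lemma 2.** Regard the keys as lying in layer $k$, and take $\sigma=1/4$ and $R=10$. If $x$ is within $6\eta$ of $\psi(t)$ for some $t\in[j,j+1]$ with $j\ge1$, then $\langle x,r_j+r_{j+1}\rangle>1/2$. Its progress is therefore at least $j$. With Claim 3, this proves property 2.

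It also shows that a point of progress at most $i$ is more than $6\eta$ from the part of the curve with $t\ge i+1$. Near that point, $G$ is determined by $r_1,\dots,r_{i+2}$. This proves property 1.

For small enough $c'$ and large $d$, the numerical condition of Lemma 2 holds. More than $(N-2)/2\ge2^{cd}$ queries are needed. □

### B.4 Proof of Theorem 1

If $W(P,\epsilon/144)$ is infinite, the upper bound is trivial. Otherwise Theorem 2 applies. There are at most $L$ intervals, and each has cost at most $W(P,\epsilon/144)$.

For the lower bound, let $c\le1$ be a constant for which Theorems 3 and 4 both hold, and put $\tau=\epsilon/c^2$. If $\delta(P)>c\tau$, then $\epsilon\le c\,\delta(P)$, and Theorem 4 gives $T(P,\epsilon)=\infty$. Otherwise, since $\epsilon\le c\tau$, Theorem 3 gives

$$T(P,\epsilon)\ge c\,\tau^{-2}\,W(P,\tau)^{\,1-C/\ln(1/\tau)}.$$

For small $\epsilon$ we have $\ln(1/\tau)\ge\frac12\ln(1/\epsilon)$. The cost is at least $1$ and is nonincreasing in its threshold, so enlarging $C$ gives Eq. 6. □
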